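# Optimal Rates for Learning All Classes under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-class normalized gradient descent (PCNGD) prevents a majority class from being learned at the expense of a minority class. Francazi, Baity-Jesi and Lucchi proved that it makes the gradient of either class smaller than $\epsilon$ within $O(\omega_*^{-2}\epsilon^{-2})$ steps, where $\omega_*$ is a lower bound on one plus the cosine between the class gradients. We determine the optimal form of this guarantee. For any number of classes, with smoothness constants $L_l$, initial gaps $\Delta_l$ and tolerances $\epsilon_l$, the complexity of meeting all tolerances at one point is
$$\Theta\Big(\frac1{\omega_*}\sum_l\frac{L_l}{\epsilon_l}\sum_l\frac{\Delta_l}{\epsilon_l}\Big).$$
PCNGD attains this rate with a step size that does not depend on the angle, and the lower bound covers all randomized first-order algorithms. For stochastic gradients, we give an algorithm with no noise floor that refreshes each class on its own schedule. For two classes, its sample complexity is optimal for arbitrary class-dependent noise levels.

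## 1. Introduction

On imbalanced data, gradient descent often raises the loss of the rare classes before it lowers it. Francazi, Baity-Jesi and Lucchi (2023), henceforth FBL, call this the *minority initial drop* (MID). They study a remedy for two classes with gradients $g_l=\nabla f^{(l)}$:
$$x_{t+1}=x_t-\eta_t\Big(\frac{g_1(x_t)}{\|g_1(x_t)\|}+\frac{g_2(x_t)}{\|g_2(x_t)\|}\Big).\tag{1}$$

Their main result, Theorem 4.2, concerns Lipschitz and $L$-smooth losses. Suppose that the angle $\alpha_t$ between the gradients satisfies $1+\cos\alpha_t\ge\omega_*>0$. With $\eta_t=c/\sqrt T$ and initial gap $\Delta_l$, it gives
$$\min_{t<T}\|g_l(x_t)\|\le\frac{1}{\omega_*\sqrt T}\Big(\frac{\Delta_l}{c}+2Lc\Big).\tag{2}$$
For the best $c$, accuracy $\epsilon$ is guaranteed after $8L\Delta_l/(\omega_*^2\epsilon^2)$ steps. In the stochastic version, their Theorem 5.1, the bound has an extra term $\sigma_l(1+2/\omega_*)$ that does not vanish with $T$.

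The minimum in (2) may be attained at different iterates for the two classes, so the statement does not provide one model that serves both. It also leaves open the true cost of a small angle parameter, of many classes, and of noise. Our contributions address these points.

- **A sharper theorem for PCNGD.** For the same algorithm and without the Lipschitz assumption, we reduce $\omega_*^{-2}$ to $\omega_*^{-1}$. The guarantee holds for all classes at one iterate, and it extends to any number $K$ of classes (Theorem 1).
- **A matching lower bound.** No randomized first-order algorithm improves on this rate by more than an absolute constant, however the smoothness constants and gaps are spread over the classes (Theorem 3). In particular, $K$ equally hard classes cost a factor $K^2$.
- **Optimal sampling.** We remove the noise floor and obtain the optimal sample complexity for two classes. For $K$ classes, the noise term is optimal up to a polylogarithm of the spread of the ratios $\sigma_l/L_l$ (Theorems 4 and 5).

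## 2. Related work

The bisector direction in (1) goes back to Anand et al. (1993). For more than two classes we use the minimum-norm convex combination of the normalized gradients. This direction is known: it is the equiangular direction of Katrutsa et al. (2020), the central direction of Oliveira and Takahashi (2021), and the Euclidean Chebyshev center of Yoon et al. (2026).

Rates of order $T^{-1/2}$ toward Pareto stationarity appear in Fliege et al. (2019) and Oliveira and Takahashi (2021). Hu et al. (2026) prove them for a general family of non-conflicting directions. Pareto stationarity asks that *some* convex combination of the gradients be small, whereas we ask that *every* gradient be small. The short proof of Theorem 1 uses the descent argument common to this literature.

Among recent studies of imbalance, Park et al. (2026) normalize momentum over groups of classes and bound the gradient of the aggregate loss. Lezane et al. (2026) compare continuous-time optimizers when the groups are unobserved.

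Our lower bounds use the hidden chain of Carmon et al. (2020) and the random delay of information of Arjevani et al. (2023). Applied to one class at a time, their results give no dependence on the angle or on $K$, and no interaction between classes. The new part of our construction couples the classes to one chain while keeping the angle condition at every point.

Our stochastic algorithm borrows the error analysis of normalized steps from Cutkosky and Mehta (2020). The idea of refreshing smoother components less often appears in Chen et al. (2018).

## 3. Structure of the article

Section 4 treats exact gradients, giving first the guarantees for PCNGD and then the lower bound. Section 5 follows the same order for stochastic gradients. Appendix A contains the remaining convergence proofs. Appendix B derives both lower bounds from one construction.

## 4. Optimal Guarantees with Full Batch

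### 4.1 Setting

There are $K\ge2$ class losses $f^{(1)},\dots,f^{(K)}$ on a Euclidean space. The gradient $g_l=\nabla f^{(l)}$ is $L_l$-Lipschitz, and $f^{(l)}(x_0)-\inf f^{(l)}\le\Delta_l$. Convexity is not assumed. Given tolerances $\epsilon_l>0$, we call $x$ **jointly stationary** if $\|g_l(x)\|\le\epsilon_l$ for every $l$. Put
$$a_l=\frac{L_l}{\epsilon_l},\qquad b_l=\frac{\Delta_l}{\epsilon_l},\qquad A=\sum_la_l,\qquad B=\sum_lb_l.$$
The function $F=\sum_lf^{(l)}/\epsilon_l$ is $A$-smooth, and $F(x_0)-\inf F\le B$.

Let $d(x)$ be the point of least norm in the convex hull of $\{g_l(x)/\|g_l(x)\|:g_l(x)\ne0\}$, and let
$$\omega(x)=2\|d(x)\|^2 .$$
If all gradients vanish, set $d(x)=0$ and $\omega(x)=2$. We study the iteration
$$x_{t+1}=x_t-2\eta_t\,d(x_t),\tag{PCNGD}$$
and write $\omega_t=\omega(x_t)$. For two nonzero gradients, this is exactly (1), and $\omega_t=1+\cos\alpha_t$.

The optimality condition for $d$ is
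$$\langle g_l,d\rangle\ge\|g_l\|\,\|d\|^2\quad\text{for every }l.\tag{3}$$
Consequently, for $0<\kappa\le1$,
$$\omega(x)\ge2\kappa^2\iff\text{some }v\text{ with }\|v\|\le1\text{ has }\langle g_l(x),v\rangle\ge\kappa\|g_l(x)\|\text{ for every }l.\tag{4}$$
This is trivial if all gradients vanish. Otherwise, take $v=d/\|d\|$ for one direction, and use $\|d\|\ge\langle d,v\rangle\ge\kappa$ for the other.

### 4.2 Per-class normalized gradient descent

**Theorem 1.** *With a constant step size $\eta>0$, PCNGD satisfies, for every class $l$ and every $T$,*
$$\sum_{t<T}\omega_t\|g_l(x_t)\|\le\frac{\Delta_l}{\eta}+L_l\eta\sum_{t<T}\omega_t.\tag{5}$$
*Let $\eta=1/(2A)$, and let $\tau\le\infty$ be the index of the first jointly stationary iterate. Then*
$$\sum_{t<\tau}\omega_t\le4AB.\tag{6}$$
*In particular, if $\omega_t\ge\omega_*>0$ for all $t<\tau$, then $\tau\le4AB/\omega_*$. With this step size, $f^{(l)}(x_{t+1})\le f^{(l)}(x_t)$ whenever $\|g_l(x_t)\|\ge\epsilon_l/2$.*

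*Proof.* The squared length of the step is $2\eta_t^2\omega_t$. Smoothness and (3) therefore give
$$f^{(l)}(x_{t+1})\le f^{(l)}(x_t)-\eta_t\omega_t\big(\|g_l(x_t)\|-L_l\eta_t\big).\tag{7}$$
Summing over $t$ proves (5). For $\eta=1/(2A)$ we have $L_l\eta\le\epsilon_l/2$, which proves the last claim.

For $t<\tau$ we have $\sum_l\|g_l(x_t)\|/\epsilon_l>1$. Dividing (7) by $\epsilon_l$ and summing over $l$ yields
$$F(x_{t+1})\le F(x_t)-\eta\omega_t(1-A\eta)=F(x_t)-\frac{\omega_t}{4A}.$$
Summing over $t<\tau$ proves (6). ∎

The gain over (2) comes from keeping the factor $\omega_t$ in the curvature term of (7). Opposing gradients shorten the step automatically, so the step size need not shrink as well.

With $\eta=c/\sqrt T$, inequality (5) implies (2). With $\eta=\epsilon/(2L_l)$, it gives accuracy $\epsilon$ for class $l$ once $T\ge4L_l\Delta_l/(\bar\omega\epsilon^2)$, where $\bar\omega$ is the average of the $\omega_t$. FBL also have a bound in terms of $\bar\omega$, but it needs order $\bar\omega^{-2}$ steps.

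**Gradient-dominated functions.** The same improvement applies to FBL's Theorem 4.3, whose bound is $8L/(\mu^2\omega_*^2T)$ in the notation below.

**Theorem 2.** *Suppose that $\|g_l(x)\|\ge\mu\,(f^{(l)}(x)-\inf f^{(l)})$ for all $x$ and $l$, with $\mu>0$. Run PCNGD with $\eta_t=\frac{2t+1}{\mu\omega_t(t+1)^2}$, and suppose that $\omega_t\ge\omega_*>0$ for $t<T$. Then, for every $l$,*
$$f^{(l)}(x_T)-\inf f^{(l)}\le\frac{4L_l}{\mu^2\omega_*T}.$$

The proof is in Appendix A.1.

### 4.3 No first-order algorithm is faster

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Let $K\ge2$, $0<\omega_*\le1/8$, and $\epsilon_l^2\le L_l\Delta_l/C_0$ for every $l$. Consider a randomized algorithm that makes at most $cAB/\omega_*$ queries, each returning the values and gradients of all $K$ losses.*

*In sufficiently high dimension, there are Lipschitz losses as in Section 4.1, with $\omega(x)\ge\omega_*$ at every point, on which its output is jointly stationary with probability at most $1/2$.*

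The proof is in Appendix B. Theorems 1 and 3 show that the complexity is $\Theta(AB/\omega_*)$. This has two consequences.

First, classes interact. The product $AB$ contains every term $L_k\Delta_l/(\epsilon_k\epsilon_l)$. A sharply curved class and a class with a large gap can be much harder together than either is alone.

Second, consider equally hard classes with frequencies $\rho_l$, so that $(L_l,\Delta_l,\epsilon_l)=\rho_l\,(L,\Delta,\epsilon)$. The complexity is then
$$\Theta\Big(\frac{K^2L\Delta}{\omega_*\epsilon^2}\Big).$$
It is independent of the imbalance and quadratic in the number of classes.

The joint criterion is essential in Theorem 3, since a single class can always be trained by ignoring the others. We also note that (4) gives $\|\nabla F\|\ge\kappa\sum_l\|g_l\|/\epsilon_l$. Under a global angle condition, gradient descent on the reweighted loss $F$ therefore attains the optimal order too. It lacks the per-class descent guarantee of Theorem 1.

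## 5. SGD: Each Class Needs Its Own Sampling Schedule

A query now consists of a point $x$ and a class $l$. Conditionally on the past, the answer is an unbiased estimate of $g_l(x)$ with mean squared error at most $\sigma_l^2$, where $\sigma_l>0$. We call one answer a *sample*. The relevant measure of noise turns out to be
$$m_l=\frac{(\sigma_l^2L_l)^{1/3}}{\epsilon_l},\qquad M=\sum_lm_l.$$

### 5.1 Removing the noise floor

A noisy class needs large batches, while a smooth class can reuse one batch for many steps. Given $0<\omega_*\le2$, set
$$\kappa=\sqrt{\omega_*/2},\qquad\delta=\frac{\kappa}{160},\qquad\eta=\frac\delta A,\qquad T=\Big\lceil\frac{AB}{\delta^2}\Big\rceil,$$
$$k_l=1+\Big\lfloor\frac{m_lA}{Ma_l}\Big\rfloor,\qquad n_l=1+\Big\lfloor\frac{\sigma_l^2M}{\epsilon_l^2m_l\delta^2}\Big\rfloor .$$

**Algorithm.** For $t=0,\dots,T-1$:

1. For each $l$ such that $k_l$ divides $t$, set $\hat g_l$ to the mean of $n_l$ fresh samples at $x_t$. Keep the other estimates unchanged.
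2. Let $\mathcal V_t$ consist of the vectors $v$ with $\|v\|\le1$ such that $\langle\hat g_l,v\rangle\ge\kappa\epsilon_l/4$ for every class with $\|\hat g_l\|\ge\epsilon_l/2$.
3. Let $v_t$ maximize $\langle\sum_l\hat g_l/\epsilon_l,v\rangle$ over $\mathcal V_t\cup\{0\}$, and set $x_{t+1}=x_t-\eta v_t$.

Return a uniformly random iterate among $x_0,\dots,x_{T-1}$.

**Theorem 4.** *Suppose that $\epsilon_l^2\le L_l\Delta_l$ for every $l$, and that $\omega(x_t)\ge\omega_*$ almost surely for $t<T$. Then the output is jointly stationary with probability at least $0.95$. The number of samples taken from class $l$ is*
$$O\Big(\frac{AB}{\omega_*}+\frac{m_lM^2B}{\omega_*^2}\Big),\qquad\text{for a total of}\qquad O\Big(\frac{KAB}{\omega_*}+\frac{M^3B}{\omega_*^2}\Big).$$
*At each fixed step, with probability at least $0.99$, no class with $\|g_l(x_t)\|\ge\epsilon_l$ has its loss increased.*

The proof is in Appendix A.2.

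Making the noise floor in FBL's Theorem 5.1 small by enlarging the batch gives a sample bound of order $\omega_*^{-4}$, compared with $\omega_*^{-2}$ here. Their proof uses the angle between mini-batch gradients, while our hypothesis concerns the true gradients.

A stronger baseline is SGD on $F$ with an optimally stratified batch. The analysis of Ghadimi and Lan (2013), combined with (4), gives it the noise term $A(\sum_l\sigma_l/\epsilon_l)^2B/\omega_*^2$. Hölder's inequality shows that
$$M^3\le A\Big(\sum_l\sigma_l/\epsilon_l\Big)^2 .$$
The ratio of the two sides is unbounded even for two classes. With unit tolerances, $(L_1,\sigma_1)=(R^2,1)$ and $(L_2,\sigma_2)=(1,R)$, the left side is $8R^2$ and the right side exceeds $R^4$.

### 5.2 Optimality and oversampling

Let $J$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain a ratio $\sigma_l/L_l$. Thus
$$J\le\min\Big\{K,\ 2+\log_2\frac{\max_l\sigma_l/L_l}{\min_l\sigma_l/L_l}\Big\}.$$

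**Theorem 5.** *Assume the parameter conditions of Theorem 3. Suppose that an algorithm returns a jointly stationary point with probability greater than $1/2$, for all losses with $\omega(\cdot)\ge\omega_*$ and all oracles as above. Then its worst-case number of samples is*
$$\Omega\Big(\frac{AB}{\omega_*}+\frac{M^3B}{J^3\omega_*^2}\Big).$$
*Moreover, for each $l$, its worst-case number of samples from class $l$ is $\Omega(m_l^3B/\omega_*^2)$, however many it takes from other classes.*

The proof is in Appendix B. For two classes, Theorems 4 and 5 give the sample complexity
$$\Theta\left(\Big(\frac{\Delta_1}{\epsilon_1}+\frac{\Delta_2}{\epsilon_2}\Big)\sum_{l=1}^2\Big(\frac{L_l}{\omega_*\epsilon_l}+\frac{\sigma_l^2L_l}{\omega_*^2\epsilon_l^3}\Big)\right).$$

For the $K$ equally hard classes of Section 4.3, with $\sigma_l=\rho_l\sigma$, we have $J=1$. The optimal noise term is then $K^4\sigma^2L\Delta/(\omega_*^2\epsilon^4)$, and it is attained by sampling all classes equally often. With two such classes, batches drawn in the natural proportions inflate this term by a factor of order at least $1/\min_l\rho_l$, whatever update rule is used. This gives a minimax justification for the oversampling discussed by FBL.

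## 6. Discussion

With exact gradients, per-class normalization is optimal up to an absolute constant. Preventing the MID for classes above their tolerance costs nothing in the order of the rate. With stochastic gradients, Theorem 4 allocates the noise-driven part of the budget in proportion to $(\sigma_l^2L_l)^{1/3}/\epsilon_l$.

Some limitations remain. For many classes, the stochastic bounds differ by a factor $J^3$ in the noise term and a factor $K$ in the noiseless term. The stochastic algorithm needs the problem parameters, and its descent guarantee holds for each step separately. We do not claim that Theorem 2 is optimal. Finally, the lower bounds concern general smooth losses in high dimension, so particular architectures may admit faster rates.

## Appendix A. Convergence rates

### A.1 Gradient-dominated functions

*Proof of Theorem 2.* Let $r_t=f^{(l)}(x_t)-\inf f^{(l)}$. By (7) and gradient domination,
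$$r_{t+1}\le\frac{t^2}{(t+1)^2}\,r_t+\frac{L_l(2t+1)^2}{\mu^2\omega_t(t+1)^4}.$$
Hence $(t+1)^2r_{t+1}\le t^2r_t+4L_l/(\mu^2\omega_*)$. Summing over $t<T$, as in FBL's proof, gives the claim. ∎

### A.2 The stochastic algorithm

*Proof of Theorem 4.* Divide each loss by its tolerance, so that $\epsilon_l=1$, $L_l=a_l$ and $m_l^3=\sigma_l^2a_l$. At step $t$, write $e_l=\hat g_l-g_l(x_t)$ and $e=\sum_le_l$.

**Estimation error.** Let $t_l$ be the latest refresh time of class $l$. Then $e_l$ is the sum of a drift $g_l(x_{t_l})-g_l(x_t)$ and a sampling error $\xi_l=\hat g_l-g_l(x_{t_l})$.

The drift has norm at most $a_l(k_l-1)\eta\le\delta m_l/M$. The sampling error satisfies $\mathbb E\|\xi_l\|^2\le\sigma_l^2/n_l\le\delta^2m_l/M$. Each batch error has mean zero given all earlier batches, so $\mathbb E\langle\xi_k,\xi_l\rangle=0$ for $k\ne l$. It follows that
$$\mathbb E\|e\|\le\delta+\Big(\sum_l\mathbb E\|\xi_l\|^2\Big)^{1/2}\le2\delta .$$
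Let $E_t$ be the event that $\|e_l\|\le\kappa/8=20\delta$ for all $l$. By Chebyshev's inequality,
$$\Pr(E_t^c)\le\sum_l\Pr(\|\xi_l\|>19\delta)\le1/361 .$$

**Joint stationarity.** Let $v^*$ be given by (4) at $x_t$. On $E_t$, each class with $\|\hat g_l\|\ge1/2$ has $\|g_l(x_t)\|\ge3/8$, so $\langle\hat g_l,v^*\rangle\ge3\kappa/8-\kappa/8$. Thus $v^*\in\mathcal V_t$, and the choice of $v_t$ gives
$$\langle\nabla F(x_t),v_t\rangle\ge\langle\nabla F(x_t),v^*\rangle-2\|e\|\ge\kappa\sum_l\|g_l(x_t)\|-2\|e\|.$$
Outside $E_t$, comparison with $v=0$ gives $\langle\nabla F(x_t),v_t\rangle\ge-\|e\|$.

Let $Q_t$ be the event that $E_t$ holds and $x_t$ is not jointly stationary. By smoothness,
$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\eta\kappa\Pr(Q_t)+4\eta\delta+\eta\delta/2 .$$
Since $B/(\eta T)\le\delta$, the average of $\Pr(Q_t)$ over $t<T$ is at most $5.5\,\delta/\kappa$. The output therefore fails with probability at most $5.5/160+1/361<0.05$.

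**Per-class descent.** On $E_t$, a class with $\|g_l(x_t)\|\ge1$ has $\|\hat g_l\|\ge1/2$. Either $v_t=0$, or $\langle g_l(x_t),v_t\rangle\ge\kappa/8$. In the second case its loss changes by at most $\eta(-\kappa/8+\delta/2)<0$.

**Number of samples.** Since $a_lb_l\ge1$, we have $k_l\le2A/a_l\le2AB\le T$. Class $l$ is refreshed $\lceil T/k_l\rceil\le\min\{T,2T/k_l\}$ times. Using $k_l\ge m_lA/(Ma_l)$, it consumes at most
$$T+\frac{\sigma_l^2M}{m_l\delta^2}\cdot\frac{2TMa_l}{m_lA}=T+\frac{2m_lM^2T}{A\delta^2}$$
samples. The bound follows from $T\le2AB/\delta^2$. ∎

## Appendix B. Lower bounds

For a set $S$ of classes, write $A_S=\sum_{l\in S}a_l$.

**Theorem 6 (General version of Theorems 3 and 5).** *There are absolute constants $c,C_0>0$ with the following property. Let $K\ge2$, $0<\omega_*\le1/8$, and $a_lb_l\ge C_0$ for all $l$. Let $S\neq\emptyset$ and $r\ge0$ satisfy $\sigma_l\ge rL_l$ for all $l\in S$. Suppose that an algorithm makes at most*
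$$c\,\frac{A_SB}{\omega_*}\Big(1+\frac{r^2A_S^2}{\omega_*}\Big)\tag{8}$$
*queries to classes in $S$. Then it fails with probability at least $1/2$ for some admissible oracle and some Lipschitz losses as in Section 4.1 with $\omega(\cdot)\ge\omega_*$. For $r=0$, this holds even if each counted query returns the exact values and gradients of all losses.*

Theorem 3, and the first term in Theorem 5, are the case where $r=0$ and $S$ contains every class. The last claim of Theorem 5 is the case $S=\{l\}$, $r=\sigma_l/L_l$.

For the remaining term, choose an interval $[r,2r)$ whose classes form a set $S$ with $\sum_{l\in S}m_l\ge M/J$. Since $m_l=(\sigma_l/L_l)^{2/3}a_l$, we obtain $r^2A_S^3\ge M^3/(4J^3)$.

It remains to prove Theorem 6. The instance has variables $(z,v,w)$. The block $z$ carries a function that is slow to decrease. The scalar $v$ spends the gaps of all classes and keeps some gradient large while $v\le1$. If $v$ passes $1$ before much progress is made in $z$, an oscillation in $w$ keeps some gradient large. Throughout, $C$ denotes absolute constants that do not depend on $C_0$.

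### B.1 Normalization

Take $x_0=0$. Dividing each loss by its tolerance makes $\epsilon_l=1$. Replacing each $f^{(l)}(x)$ by $f^{(l)}(Bx)/B$ makes $B=1$. These changes preserve the angles and the quantities $a_lb_l$, $A_SB$ and $rA_S$.

It suffices to construct losses with smoothness $Ca_l$, gaps $Cb_l$, and oracle variance at most $r^2a_l^2$ on $S$ and zero elsewhere. We can then apply the construction to $a_l/C$ and $b_l/C$, which changes only $c$ and $C_0$.

We may assume $a_l\ge1/b_l\ge1$. By Cauchy–Schwarz, $|S|\le\sum_{l\in S}\sqrt{a_lb_l}\le\sqrt{A_S}$.

Remove from $S$ the classes with $a_l<A_S/(2|S|)$. If a remaining class carries more than $1/8$ of the remaining sum, keep only that class. These two steps reduce $A_S$ by a factor of at most $16$. For the new $S$, put $p_l=a_l/A_S$ on $S$ and $p_l=0$ elsewhere. Then
$$1/p_l\le2\sqrt{A_S}\le4a_l\qquad(l\in S),\tag{9}$$
and either $|S|=1$ or all $p_l\le1/8$.

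### B.2 The hidden chain

We use a variant of the chain of Carmon et al. (2020) in which a small gradient forces a small value. Fix smooth nondecreasing functions $\Psi,\Phi:\mathbb R\to[0,1]$ such that:

- $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi'>0$ on $[-6,1]$, $\Phi(1)\ge\frac78$, and $\Phi$ is constant on $[2,\infty)$.

On $\mathbb R^D$, let $\pi(u)=(1-\Psi(\|u\|-5))\,u$. This map is the identity for $\|u\|\le5$. Its values have norm at most $6$, and its first two derivatives have operator norm at most $C$.

Fix also a smooth convex nondecreasing function $\varrho$ on $[0,\infty)$ that vanishes on $[0,4]$ and has bounded first and second derivatives. We take $\varrho'(5)$ to be a sufficiently large absolute constant.

Let $U=(U_1,\dots,U_N)$ be vectors in $\mathbb R^D$ of norm $0$ or $1$. For $z=(z_1,\dots,z_N)$, put $y_0=1$ and $y_i=\langle U_i,\pi(z_i)\rangle$, and define
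$$H_U(z)=\sum_{i=1}^N\big[1-\Psi(y_{i-1})\Phi(y_i)+\varrho(\|z_i\|)\big].$$
The *progress* of $z$ is $\max\{i\ge0:y_i\ge1/2\}$. We write $U_{\le k}$ for $U$ with all vectors after the $k$th replaced by zero.

**Lemma 7.** *There is an absolute constant $c_0>0$ such that the following hold.*

1. *$H_U\ge0$, $H_U(0)\le N$, $\|\nabla H_U\|\le C\sqrt N$ and $\|\nabla^2H_U\|\le C$.*
2. *If all $U_i$ are unit vectors and $H_U(z)>N/4$, then $\|\nabla H_U(z)\|\ge c_0$.*
3. *If $z$ has progress $k$, then $H_U(z)\ge N-k-1$, and $H_U=H_{U_{\le j}}$ near $z$ for every $j\ge k+1$. At $z$, the difference $H_U-H_{U_{\le k}}$ has absolute value at most $1$ and gradient norm at most $C$.*

*Proof.* For part 1, the gradient has $N$ bounded blocks, and the Hessian is block tridiagonal with bounded blocks. The bounds on the values are immediate.

For part 3, we have $\Psi(y_{i-1})=0$ near $z$ for all $i\ge k+2$, both before and after truncation. These summands are at least $1$ and are unchanged by truncation. Passing to $U_{\le k}$ changes only summand $k+1$.

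For part 2, write
$$\nabla_{z_i}H_U=-c_i\,\mathrm D\pi(z_i)^\top U_i+\varrho'(\|z_i\|)\frac{z_i}{\|z_i\|},\qquad c_i=\Psi(y_{i-1})\Phi'(y_i)+\Psi'(y_i)\Phi(y_{i+1}).$$
The radial term is zero for $\|z_i\|\le4$, and the second term of $c_N$ is omitted. We have $0\le c_i\le C$, and $c_i=0$ when $y_i\ge2$.

If $\|z_i\|\ge5$, this block has norm at least $1$, by the choice of $\varrho'(5)$.

If $\|z_i\|<5$, then $\pi$ is the identity near $z_i$. The product $c_i\varrho'$ is nonzero only if $y_i<2$ and $\|z_i\|>4$, and then $\langle U_i,z_i/\|z_i\|\rangle\le1/2$. Hence
$$\|\nabla_{z_i}H_U\|^2\ge c_i^2-c_i\varrho'+\varrho'^2\ge\tfrac12(c_i^2+\varrho'^2).$$

Choose $c_0$ with $0<2c_0<\min\{1/8,\min_{[-6,1]}\Phi'\}$, and suppose that $\|\nabla H_U(z)\|<c_0$. Then every $i$ satisfies $\|z_i\|<5$, $c_i<2c_0$ and $\varrho'(\|z_i\|)<2c_0$.

If $y_{i-1}\ge1$, then $\Phi'(y_i)\le c_i<2c_0$, which forces $y_i>1$. By induction, $y_i>1$ for all $i\ge1$. Convexity gives $\varrho(\|z_i\|)\le\varrho'(\|z_i\|)\le1/8$. Every summand is therefore at most $1/4$. ∎

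Define
$$h(z)=\frac1NH_U\big(\sqrt{A_SN}\,z\big),\qquad\delta=\sqrt{A_S/N}.$$
From now on, progress refers to the rescaled argument. For unit vectors $U_i$, Lemma 7 gives $h\ge0$, $h(0)\le1$, and
$$\|\nabla h\|\le C\sqrt{A_S},\qquad\|\nabla^2h\|\le CA_S,\qquad h>\tfrac14\ \Rightarrow\ \|\nabla h\|\ge c_0\delta.\tag{10}$$

### B.3 The class losses

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. The *bump* of an interval $[t_0,t_0+\ell]$ is the function $t\mapsto\beta((t-t_0)/\ell)$. Its integral is at most $3\ell$, and its derivative is bounded by $C/\ell$.

**Lemma 8.** *There are smooth functions $\phi_l,\lambda_l:\mathbb R\to\mathbb R$ and signs $\varsigma(w)\in\{\pm1\}$ such that:*

1. *$|\phi_l|\le12p_l$ and $|\phi_l'|\le4$ for all $l$, and $|\phi_l''|\le C/p_l$ for $l\in S$;*
2. *$\lambda_l\ge0=\lambda_l(0)$, and $|\lambda_l'|,|\lambda_l''|\le3$;*
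3. *$\varsigma(w)\phi_l'(w)\ge-12p_l$ and $\varsigma(w)\lambda_l'(w)\ge0$;*
4. *for each $w$, some $l$ satisfies $|\phi_l'(w)+\lambda_l'(w)|\ge2$.*

*Proof.* Suppose first that all $p_l\le1/8$. Partition $[0,1]$ into intervals of lengths $p_l$, $l\in S$. Let $\tilde\beta_l$ be the sum of the integer translates of the $l$th bump. These translates have disjoint supports, and $\tilde\beta_l$ has mean $\mu_l\le3p_l\le3/8$. Set
$$\phi_l(w)=4\int_0^w(\tilde\beta_l-\mu_l)\qquad(l\in S).$$
Let all other functions be zero, and let $\varsigma=1$. Each $\phi_l$ with $l\in S$ is periodic, with $|\phi_l|\le4\mu_l$ and $\phi_l'\ge-4\mu_l$. At each $w$ some $\tilde\beta_l$ equals $1$, and there $\phi_l'\ge5/2$.

Now suppose that $S=\{j\}$, so $p_j=1$. Choose a class $k\ne j$ and set
$$\phi_j(w)=4\sin w,\qquad\lambda_k(w)=3\big(\sqrt{1+w^2}-1\big).$$
Let all other functions be zero, and let $\varsigma(w)$ be the sign of $w$, with $\varsigma(0)=1$. Then $\phi_j'\ge2$ for $|w|\le1$, and $|\lambda_k'|\ge2$ for $|w|\ge1$. The other properties are immediate. ∎

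Let $\chi(s)=\Psi(2s)$, and define
$$G_l(s,w)=C_1p_l\int_0^s\Psi(8t)\,dt+\chi(s)\phi_l(w).$$
This vanishes for $s\le0$, and it vanishes identically for $l\notin S$. The second term vanishes for $s\le1/4$. For $s\ge1/4$, the integral is at least $1/8$ and has derivative $1$. For a large absolute constant $C_1$, we therefore have
$$G_l\ge0,\qquad p_l\chi(s)\le\partial_sG_l\le Cp_l,\qquad|\partial_s^2G_l|\le Cp_l,\qquad|\partial_s\partial_wG_l|\le C.\tag{11}$$

Next, partition $[0,1]$ into consecutive intervals of lengths $b_1,\dots,b_K$, with bumps $\beta_1,\dots,\beta_K$. Redefine $\beta_1$ to be $1$ on $(-\infty,0]$. For an absolute constant $C_2$ chosen below, let
$$\theta_l(v)=C_2\int_v^\infty\beta_l .$$
Then $\theta_l\ge0$, $\theta_l'\le0$, $\theta_l(0)\le Cb_l$ and $|\theta_l''|\le C/b_l\le Ca_l$. For each $v\le1$, some class has $\theta_l'(v)=-C_2$.

The losses are
$$f^{(l)}(z,v,w)=G_l(s,w)+\theta_l(v)+\lambda_l(w),\qquad s=h(z)+\tfrac34\Psi(v)-1.$$
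With $\gamma_l=\partial_sG_l\ge0$, their gradients are $g_l=(Z_l,V_l,W_l)$, where
$$Z_l=\gamma_l\nabla h,\qquad V_l=\tfrac34\gamma_l\Psi'(v)+\theta_l'(v),\qquad W_l=\chi(s)\phi_l'(w)+\lambda_l'(w).\tag{12}$$
Since $\gamma_l\le C$, we can choose $C_2$ so that $\theta_l'(v)=-C_2$ implies $V_l\le-2$.

We now verify the required properties when all $U_i$ are unit vectors.

**Gaps and smoothness.** The losses are nonnegative, and their gradients are bounded. At the origin $s\le0$, so $f^{(l)}(0)=\theta_l(0)\le Cb_l$.

We have $\|\nabla s\|\le C\sqrt{A_S}$ and $\|\nabla^2s\|\le CA_S$. For $l\in S$, the chain rule with (9), (11) and Lemma 8 bounds the Hessian of $G_l(s,w)$ by
$$C\big(p_lA_S+\sqrt{A_S}+1/p_l\big)\le Ca_l .$$
For every class, $\theta_l$ and $\lambda_l$ contribute at most $Ca_l$.

**The angle condition.** Let $\kappa=\sqrt{\omega_*/2}\le1/4$. By (11), (12) and Lemma 8, we have $-V_l\ge-C\gamma_l$ and $\varsigma W_l\ge-12\gamma_l$. A real number $t\ge-u$, with $u\ge0$, satisfies $t\ge|t|-2u$. Hence, for an absolute constant $C_3$,
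$$-V_l+\varsigma W_l\ge|V_l|+|W_l|-C_3\gamma_l .$$

Choose
$$N=\Big\lfloor A_S\Big(\frac{c_0}{4C_3\kappa}\Big)^2\Big\rfloor .$$
For $C_0$ large enough, $N\ge8$. Thus $N=\Theta(A_S/\omega_*)$ and $4C_3\kappa\le c_0\delta\le C\kappa$.

If $\gamma_l>0$, then $s>0$, so $h>1/4$. By (10), it follows that $\|Z_l\|\ge4C_3\kappa\gamma_l$ at every point. Let
$$\nu=\big(\nabla h/\|\nabla h\|,\,-2\kappa,\,2\kappa\varsigma(w)\big),$$
with first block zero when $\nabla h=0$. For every class,
$$\langle g_l,\nu\rangle\ge\|Z_l\|-2C_3\kappa\gamma_l+2\kappa(|V_l|+|W_l|)\ge\tfrac12\|Z_l\|+2\kappa(|V_l|+|W_l|)\ge2\kappa\|g_l\|.$$
Since $\|\nu\|\le2$, applying (4) to $\nu/2$ gives $\omega(x)\ge\omega_*$ everywhere.

**No solution has progress at most $N/8$.** At such a point, Lemma 7 gives $h\ge3/4$. If $v\le1$, some class has $V_l\le-2$. If $v\ge1$, then $s\ge1/2$ and $\chi(s)=1$, so some class has $|W_l|\ge2$. In both cases the point is not jointly stationary.

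### B.4 The oracle

Write $g_l^U$ to show the dependence of the gradient on $U$. Let $x$ have progress $k$. By Lemma 7, replacing $U$ by $U_{\le k}$ changes $h$ at $x$ by at most $1/N$, and $\nabla h$ by at most $C\delta$. For $l\in S$, equations (10)–(12) then give
$$\|g_l^U(x)-g_l^{U_{\le k}}(x)\|\le C\Big(p_l\delta+\frac{p_l\sqrt{A_S}}N+\frac1N\Big)\le C_4\,p_l\sqrt{\omega_*}.$$
The last step uses $1\le2p_l\sqrt{A_S}$ from (9), together with $\sqrt{A_S}/N\le\delta\le C\kappa$.

Define $q\in(0,1]$ by
$$\frac1q=1+\frac{r^2A_S^2}{C_4^2\omega_*}.$$
Following the idea of Arjevani et al. (2023), the oracle draws an independent $\xi\sim\mathrm{Bernoulli}(q)$ and returns
$$g_l^{U_{\le k}}(x)+\frac\xi q\Big(g_l^U(x)-g_l^{U_{\le k}}(x)\Big).$$
This is unbiased, and its variance is at most $C_4^2p_l^2\omega_*(1/q-1)=r^2a_l^2$. The losses outside $S$ do not depend on $U$, so we may give them to the algorithm in advance.

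### B.5 Progress is slow

Draw $U_1,\dots,U_N$ independently and uniformly from the unit sphere of $\mathbb R^D$. Consider an algorithm that makes $n=\lfloor N/(32q)\rfloor$ queries to classes in $S$, adding dummy queries if necessary. Treat its output as point number $n+1$. Let $\xi_t$ be the coin of query $t$, and put $j_t=\xi_1+\dots+\xi_{t-1}$.

Consider a simulated run with the same seed and coins, in which query $t$ is answered by the oracle built from $U_{\le j_{t+1}}$. In this run, point $t$ is determined by the seed, the coins and $U_{\le j_t}$. Conditionally on these, each $U_i$ with $i>j_t$ is still uniform.

Since $\|\pi\|\le6$, the corresponding coordinate $y_i$ has second moment at most $36/D$. Thus $\Pr(y_i\ge1/2)\le144/D$. Take $D\ge576N(n+1)$. By a union bound, with probability at least $3/4$, every point $t\le n+1$ of the simulated run has progress at most $j_t$ with respect to $U$.

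On this event the real and simulated runs coincide, by induction on $t$. Indeed, suppose that they agree up to point $t$, whose progress is $k\le j_t$. Both oracles compute the same $k$, and there are two cases.

- If $\xi_t=0$, both return $g_l^{U_{\le k}}(x)$.
- If $\xi_t=1$, then $j_{t+1}\ge k+1$. By Lemma 7, the real and simulated losses agree near the query, so the answers agree.

When $r=0$ we have $q=1$, and only the second case occurs. The argument then allows each query to return the values and gradients of all losses.

Finally, $\mathbb Ej_{n+1}\le N/32$, so Markov's inequality gives $j_{n+1}\le N/8$ with probability at least $3/4$. With probability at least $1/2$, the real output therefore has progress at most $N/8$ and is not jointly stationary. By averaging, the same holds for some fixed $U$. Since $N/(32q)$ is at least (8) for a small absolute $c$, Theorem 6 follows. ∎
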